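# Attainable exponents and undecidability of dense population in discretization algorithms for polynomial semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Discretization algorithms for semi-infinite programs (SIPs) become slow when their discretization is populated densely. It is investigated to what degree this can happen and whether it can be foreseen from the problem data. The SIPs considered are epigraph forms of min-max problems on the unit square, given by one rational polynomial of arbitrary degree. The algorithms are those of Blankenship and Falk, Mitsos, Tsoukalas and Rustem, and the hybrid of Djelassi and Mitsos. On these problems, $O(\varepsilon^{-1/2})$ points make the lower bound $\varepsilon$-accurate. The growth exponent of the required number of points, defined as an upper limit, is shown to take exactly those values in $[0,1/2]$ that are upper limits of computable sequences of rationals. This holds for subproblem tolerances of order $\varepsilon^2$ or smaller. Each such value below $1/2$ occurs in a problem for which a single point gives the exact lower bound. Furthermore, for every $\theta<1/2$ it is undecidable whether the number of points stays bounded or grows at least like $\varepsilon^{-\theta}$, even for tolerances proportional to $\varepsilon$. Both results hold for every update of the restriction parameter.

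**Keywords** SIP · Nonconvex · Adaptive discretization · Convergence rate · Undecidability

## 1 Introduction

A semi-infinite program (SIP) imposes one constraint for each value of a parameter that ranges over an infinite set,

$$f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le0,\ \ \forall y\in\mathcal Y. \tag{SIP}$$

The algorithm of Blankenship and Falk [2] replaces $\mathcal Y$ by a finite discretization, solves the resulting problem, and adds a most violated constraint. Mitsos [12] obtained feasible points by restricting the right-hand side, and Tsoukalas and Rustem [16] by a binary search over target objective values. Djelassi and Mitsos [6] combined the two approaches. The accuracy needed in the lower-level program was examined by Harwood et al. [8].

The hybrid algorithm is motivated by dense population. In problem (DP) of [6], one parameter value represents the SIP exactly, but the algorithms may add many others before finding it. It is observed there that some problems are not prone to this, and a conservative restriction is recommended when the problem is unknown. This raises two questions. Which degrees of dense population exist? Can the degree be determined from the data before the algorithm is run?

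Existing results give bounds or treat regular cases. Still [15] bounded the discretization error in terms of the mesh size. Polynomial iteration bounds follow from packing arguments, see Mutapcic and Boyd [13] and Turan et al. [17]. Seidel and Küfer [14] gave an example with linear convergence. Flinth et al. [7] proved linear convergence of an exchange method for nondegenerate total variation problems. For polynomial data, one might expect a short list of possible rates and a test that selects among them, since $f^*$ itself can be computed by real algebraic methods [1].

Here, this expectation is shown to fail already for one parameter and two variables. Theorem 1 determines all growth exponents of the number of points needed for an $\varepsilon$-accurate lower bound in polynomial min-max problems on the unit square. They include $1/\pi$ as well as numbers that are not computable. Theorem 2 shows that a bounded population cannot be distinguished algorithmically from one that is almost as dense as possible. The polynomials are constructed for this purpose, and their degree is not bounded. To the best of our knowledge, no result of either kind has been published for these algorithms.

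Several ideas are borrowed from other fields. Turing machines can be simulated by piecewise affine maps of the plane [10], and hard computations can be embedded into the simplex method [5] and into online gradient descent [3] when the dimension grows. The encoding of computations in prime exponents follows Conway [4]. Growth rates were characterized by computability conditions in symbolic dynamics by Hochman and Meyerovitch [9] and Meyerovitch [11], and the use of a machine to control a density is modeled on these works. The difficulty specific to the present setting is that a discretization point is one inexactly computed number, and that all constraints come from one polynomial. The memory of the computation is therefore kept in the discretization itself.

The manuscript proceeds as follows. Section 2 introduces the problem class and reduces the four algorithms to a common scheme. In Sect. 3, a computation is encoded in a sequence, and in Sect. 4, a polynomial is constructed for which the algorithms follow this sequence. The main results are proven in Sect. 5. Section 6 treats nonempty initial discretizations, and Sect. 7 concludes.

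## 2 Definitions and assumptions

### 2.1 Definitions

**Definition 1** (*Admissible problem*) A polynomial $\psi\in\mathbb Q[z,y]$ is admissible if $|\psi|\le1$ on $[0,1]^2$. The associated instance of (SIP) is

$$\mathcal X=\{x: 0\le x_1\le1,\ x_1-4\le x_2\le4\},\quad \mathcal Y=[0,1],\quad f(x)=x_2,\quad g(x,y)=\psi(x_1,y)-x_2 .$$

For a finite nonempty set $D\subset\mathcal Y$, we write

$$\varphi(z)=\max_{y\in\mathcal Y}\psi(z,y),\qquad \psi_D(z)=\max_{y\in D}\psi(z,y),\qquad \mu(D)=\min_{z\in[0,1]}\psi_D(z).$$

It holds $f^*=\min\varphi\ge\mu(D)$. SIP-Slater points exist arbitrarily close to optimality, so the problem satisfies the assumptions of [6]. The slanted edge of $\mathcal X$ only serves to make the first iterate unique.

**Definition 2** (*Run*) For $\tau\ge0$, a $\tau$-run is a sequence $(z_k,y_k)_{k\ge1}$ in $[0,1]^2$ with

$$z_1\le\tau,\qquad \psi_{D_{k-1}}(z_k)\le\mu_{k-1}+\tau\ \ (k\ge2),\qquad \psi(z_k,y_k)\ge\varphi(z_k)-\tau\ \ (k\ge1),$$

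where $D_k=\{y_1,\dots,y_k\}$ and $\mu_k=\mu(D_k)$. The point $z_k$ is the candidate of step $k$. A $0$-run is called exact.

**Definition 3** (*Population exponent*) For a given run, $N(\varepsilon)$ is the least $k$ with $\mu_k\ge f^*-\varepsilon$. Let $N^-(\varepsilon)$ and $N^+(\varepsilon)$ be its least and greatest values over all $\varepsilon^2$-runs. The polynomial $\psi$ has population exponent $\kappa$ if

$$\limsup_{\varepsilon\to0}\frac{\log N^-(\varepsilon)}{\log(1/\varepsilon)}=\limsup_{\varepsilon\to0}\frac{\log N^+(\varepsilon)}{\log(1/\varepsilon)}=\kappa .$$

**Definition 4** (*$\Pi_2$-number, cf.* [18]) A real number is a $\Pi_2$-number if it is the upper limit of a computable sequence of rationals.

### 2.2 Assumptions

The algorithms considered are that of [2] and Algorithms 1, 2, and 3 of [6], which are the restriction, hybrid, and oracle algorithms. For the current discretization $D$, they solve the following problems over $x\in\mathcal X$, with the constraints on $g$ imposed for all $y\in D$.

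- (LBD): minimize $f$ subject to $g\le0$.
- (UBD): minimize $f$ subject to $g\le-\varepsilon^g$.
- (RES): maximize $\eta$ subject to $f\le f^{RES}$ and $g\le-\eta$.
- (ORA): maximize $\zeta$ subject to $f-f^{ORA}\le-\zeta$ and $g\le-\zeta$.

A point enters $D$ only as a solution of the lower-level program $\max_y g(\bar x,y)$ at a solution $\bar x$ of one of these problems.

**Assumption 1** (*Subproblems*) Each feasible subproblem returns a feasible point and a valid bound whose objective values differ by at most $\tau/2\le1$.

**Assumption 2** (*Initialization and targets*) The initial discretizations are empty. The oracle algorithm starts with the bounds $-4$ and $4$. Each target is a midpoint of previously obtained lower and upper bounds, or $f^{RES}=\infty$.

No assumption is made on the restriction parameter $\varepsilon^g>0$ or its update.

### 2.3 Reduction to runs

**Lemma 1** *Under Assumptions 1 and 2, the points added to each discretization form an initial segment of a $\tau$-run. If an algorithm terminates with optimality tolerance $\varepsilon\le1$ and $\tau\le\varepsilon/4$, then its discretization for lower bounding has at least $N(\varepsilon)$ distinct points.*

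*Proof* For empty $D$, the problems (LBD), (UBD), and (ORA) minimize $x_2$, so that $\bar x_1\le\tau$. This point is SIP-infeasible. Since (RES) is only called after an SIP-feasible point has been found, it is not called for empty $D$.

Lower bounds are at least $-5$ and upper bounds lie in $[-1,4]$. Finite targets therefore lie in $[-3,4]$. For nonempty $D$, the optimal values of the four problems, if they are feasible, are

$$\mu(D),\qquad \mu(D)+\varepsilon^g,\qquad \min\{f^{RES},4\}-\mu(D),\qquad \tfrac12\big(f^{ORA}-\mu(D)\big).$$

For fixed $x_1$, no better value is possible than the same expression with $\psi_D(x_1)$ in place of $\mu(D)$. Hence $\psi_D(\bar x_1)\le\mu(D)+\tau$. The lower-level program maximizes $\psi(\bar x_1,\cdot)$, which proves the first claim.

Every lower bound obtained from these problems is at most $\mu(D)$. Termination, whether by closing the gap or by an SIP-feasible solution of (LBD), thus requires $\mu(D)\ge f^*-\varepsilon$. Finally, $\mu_{k-1}<f^*-\varepsilon$ implies $\psi(z_k,y_k)\ge f^*-\tau>\psi_{D_{k-1}}(z_k)$, so $y_k$ is a new point. □

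The next bound is a standard packing estimate, cf. [13, 15, 17].

**Lemma 2** *For each admissible $\psi$ there is $C$ such that $N(\varepsilon)\le C\varepsilon^{-1/2}$ for all $\varepsilon\le1$ and all $\tau$-runs with $\tau\le\varepsilon/4$.*

*Proof* Let $L\ge1$ bound the first two derivatives of $\psi$ in $y$. For $j<k\le N(\varepsilon)$, the function $h=\varphi(z_k)-\psi(z_k,\cdot)\ge0$ satisfies $h(y_k)\le\varepsilon/4$ and $h(y_j)>3\varepsilon/4$. Hence $|y_j-y_k|>\varepsilon/(2L)$.

Let $r=\sqrt{\varepsilon/(4L)}$. If $y_k\in[r,1-r]$ and $|y_j-y_k|\le r$, then

$$h(y_j)\le h(y_j)+h(2y_k-y_j)\le2h(y_k)+Lr^2\le3\varepsilon/4,$$

which is a contradiction. Thus at most $1+1/r$ points lie in $[r,1-r]$, and at most $2+4Lr/\varepsilon$ lie outside. □

## 3 Encoding of a computation

In this section, a computation is written as a sequence indexed by the positive odd integers. Each term depends on its predecessor and on three much earlier terms. Some indices are marked, and these will later cause dense population.

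### 3.1 Machines and marked indices

A *machine* is a one-tape Turing machine that starts on cell $0$ of a blank tape in a non-halting state. Cell $0$ carries a permanent flag and an output bit. The value of this bit at time $i$ is $\beta_i$, with $\beta_0=1$. After halting, the configuration remains unchanged.

Level $i$ consists of the odd integers in $[63^i,63^{i+1})$. All indices of level $0$ are *marked*. The parent of an index $n$ of level $i\ge1$ is the largest odd $j$ with $63j\le n$. The index $n$ is marked if its parent is marked and, in addition, $\beta_i=1$ or $63\mid n$. Each index has 63 children, and exactly one of them is divisible by 63. Consequently,

$$\text{level } i \text{ contains } 31\cdot63^{\beta_1+\dots+\beta_i}\text{ marked indices.} \tag{1}$$

**Lemma 3** *From a machine one can compute a finite alphabet, a symbol $w_1$, and a map $H$ with the following property. Define*

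$$w_n=H(w_{n-2},w_{n/27},w_{n/63},w_{n/147}),\qquad n=3,5,7,\dots,$$

*where a term with non-integer index is a placeholder $\bot$. Then $w_n$ determines whether $n$ is marked. Moreover, one of a designated set of halting symbols occurs if and only if the machine halts, and $w_1$ is not halting.*

*Proof* Let the content of a cell include the state whenever the head is on that cell. The content at the next time is then a function $G$ of the contents of the left neighbor, the cell, and the right neighbor. Three blanks give a blank.

Assign to cell $x$ at time $i$, with $|x|\le i$, the odd integer $63^i(7/3)^x$. This assignment is injective. Let $\sigma_n$ be the corresponding content, and let $\sigma_n$ be blank for all other $n$, including non-integers. Multiplication by $27$, $63$, or $147$ advances the time by one and changes $x$ by $-1$, $0$, or $1$. Therefore $\sigma_n=G(\sigma_{n/147},\sigma_{n/63},\sigma_{n/27})$ for all odd $n\ge3$.

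Let $w_n$ consist of $\sigma_n$ and three bits, which are the output bit of the current level, the mark of the parent, and the mark of $n$. All three equal one in $w_1$. The first bit is read from $\sigma_n$ if $\sigma_n$ carries the flag, which happens exactly for $n=63^i$. Otherwise it is copied from $w_{n-2}$. The second bit is the mark in $w_{n/63}$ if this term is not $\bot$, and is otherwise copied from $w_{n-2}$. The third bit follows from the first two and from whether $w_{n/63}=\bot$. A symbol is halting if its first component contains a halting state. □

**Lemma 4** *For every $\Pi_2$-number $\gamma\in[0,1]$ there is a non-halting machine with $\limsup_i(\beta_1+\dots+\beta_i)/i=\gamma$.*

*Proof* Let $\gamma=\limsup\gamma_k$ with a computable sequence of rationals, truncated to $[0,1]$. The machine works in phases, each of which begins when the output bit is set to $0$.

In phase $k$, it computes $\gamma_k=e/q$ and writes $k$ and $q$ in unary. Let $\ell\ge k+q$ be the number of cells visited up to this point. The machine then reserves $\ell^2$ cells and runs a binary counter on them through all values, $q$ times in succession. The output bit is set to $1$ before the last $e$ passes.

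No configuration has been repeated, so the total time before the reservation is $2^{O(\ell)}$. The reservation and the bookkeeping between passes take time polynomial in $\ell$. All passes take the same time, which is at least $2^{\ell^2}$. Hence the average of the output bits at the end of phase $k$ is $\gamma_k+o(1)$. Within a phase the average first decreases and then increases, so it is largest at one of the two ends. □

### 3.2 Types

A discretization point can only exclude candidates. The recurrence is therefore rewritten in terms of exclusions. From now on, a *multiplier* is one of the numbers $27$, $63$, $147$. Each multiplier is congruent to $3$ modulo $4$ and divides $5292=4\cdot27\cdot49$.

The finite set $\mathcal A$ of *types* consists of a start type $a_1$ and all tuples $(r,q_1,q_{27},q_{63},q_{147})$. Here, $r$ is an odd residue modulo $5292$, $q_1$ is a symbol, and each other entry is a symbol or $\bot$. The value of a tuple is $H(q_1,q_{27},q_{63},q_{147})$. The start type has residue $1$ and value $w_1$. A type is marked or halting if its value is. For odd $n\ge3$, let

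$$a_n=(n\bmod5292,\ w_{n-2},\ w_{n/27},\ w_{n/63},\ w_{n/147}).$$

For a type $b$ with residue $r$ and value $w$, define the following sets of permitted types.

- $R_1(b)$ contains the tuples with residue $r+2$ and $q_1=w$ that have $q_\alpha=\bot$ for each multiplier $\alpha\nmid r+2$.
- For a multiplier $\alpha$, the set $R_\alpha(b)$ contains all types except the tuples with residue $\alpha r$ and $q_\alpha\ne w$.

It holds $b\notin R_1(b)$. It also holds $b\in R_\alpha(b)$, because $\alpha r\not\equiv r$ modulo $4$. The definitions give, for odd $n\ge3$,

$$R_1(a_{n-2})\cap\bigcap_{\text{multipliers }\alpha\mid n}R_\alpha(a_{n/\alpha})=\{a_n\}. \tag{2}$$

## 4 Construction of the polynomial

Fix a machine, an integer $p\ge1$, and an odd integer $M\ge\max\{33,2p+5\}$, and let $Q=2p+4$.

Each type receives a subinterval of $[0,1]$, with a position $u$ that tends to infinity at its center. The first discretization point supplies a function $F\approx-\xi u^{-M}$, which makes the algorithms visit candidates in the order of increasing position. The point added at position $n$ cuts off all types up to position $n+2$. It also cuts off the types that it does not permit at the positions $n+2$, $27n$, $63n$, and $147n$. By (2), the next candidate among the types is then of type $a_{n+2}$. One further interval, labeled $*$, is left open near each marked index $n$, where it takes about $n^p$ points to close.

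In Sects. 4.1 to 4.3, $c$ and $C$ are positive constants that depend only on $M$ and $p$. A rational $\lambda>0$ is chosen sufficiently small in terms of $M$ and $p$. A rational $\xi>0$ is then chosen sufficiently small in terms of $M$, $p$, and $\lambda$. Neither depends on the machine.

### 4.1 Local models

Choose pairwise disjoint intervals $I_a=\{c_a+\rho s:|s|\le2\}\subset(0,1)$ for $a\in\mathcal A\cup\{*\}$, with rational $c_a$ and $\rho>0$. The label $*$ counts as non-halting. A point $z\in I_a$ has the coordinate $s$ and, for $s>0$, the *position* $u=1/s$. Likewise, $y\in I_b$ has the coordinate $t$ and the position $v=1/t$. We write $m=\max\{|s|,|t|\}$ and $\delta_n=10^{-4}n^{-2}$.

A *window* $W=(\alpha,d,d')$ stands for the interval $(\alpha v+d,\alpha v+d')$ of positions $u$. It is described by the polynomial

$$P_W(s,t)=(t-\alpha s-dst)(t-\alpha s-d'st)=(st)^2(u-\alpha v-d)(u-\alpha v-d').$$

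For types $a\ne b$, the windows of the pair $(a,b)$ are

- $(1,-2,2)$ if $a\in R_1(b)$, and $(1,-2,3)$ otherwise,
- $(\alpha,-1,1)$ for each multiplier $\alpha$ with $a\notin R_\alpha(b)$.

They are disjoint for $v\ge1/2$. For an unmarked type $b$, the pair $(*,b)$ has the single window $(1,-\tfrac12,\tfrac52)$. The local models are

$$\begin{aligned}
\Gamma_{aa}&=100s^4-(t-s)^2 &&(a\in\mathcal A), &\quad \Gamma_{ab}&=-\lambda\textstyle\prod_W P_W &&(a\ne b\text{ in }\mathcal A),\\
\Gamma_{**}&=s^Q-(t-s)^2, && &\quad \Gamma_{*b}&=-\lambda t^{Q-4}P_W &&(b\in\mathcal A\text{ unmarked}),
\end{aligned}$$

and $\Gamma_{ab}=-1$ for all remaining pairs. Let $h_a(s)=\Gamma_{aa}(s,s)$.

**Lemma 5** *For $a\ne b$, $0\le s\le2$, and $|t|\le2$, it holds $\Gamma_{ab}+\xi m^M\le h_a(s)/2$.*

*Proof* The case $\Gamma_{ab}=-1$ is clear. Suppose that $|t|\ge1000s$. Each factor of $P_W$ then differs from $t$ by at most $|t|/2$, so $P_W\ge t^2/4$. Hence $\Gamma_{ab}\le-\lambda(t/2)^8$ for $a\in\mathcal A$, and $\Gamma_{*b}\le-\lambda t^{Q-2}/4$. In both cases $\Gamma_{ab}+\xi m^M\le0$.

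Suppose now that $|t|<1000s$. The model is positive only if some $P_W$ is negative. The two factors of this $P_W$ have opposite signs and differ by at most $5|st|$, so $|P_W|\le Cs^4$. All other factors are bounded. Therefore $\Gamma_{ab}\le C\lambda h_a(s)$, while $\xi m^M\le C\xi s^M$. □

Distinguishing the cases $m\le2s$ and $m\le2|t-s|$ also gives, on the same range,

$$3\xi m^M\le\tfrac12(t-s)^2+C\xi s^M. \tag{3}$$

### 4.2 Assembly of one polynomial

**Lemma 6** *Let $h$ be continuous on $[0,1]$ or $[0,1]^2$, and let $S$ be a finite nonempty set of rational points in the interior. Assume that near each point of $S$, $h$ equals a rational function with rational coefficients and nonvanishing denominator. Then, for all $J\in\mathbb N$ and $\epsilon>0$, some rational polynomial $P$ satisfies $|P-h|\le\epsilon\min\{1,\operatorname{dist}(\cdot,S)^J\}$.*

*Proof* Let $\omega(x)=\prod_{x'\in S}\|x-x'\|_2^{2J}$. Let $P_0$ be a rational polynomial that matches the derivatives of $h$ up to order $2J$ on $S$. The quotient $(h-P_0)/\omega$ extends continuously. Approximate it uniformly by a rational polynomial $P_1$, and set $P=P_0+\omega P_1$. □

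Choose a rational $\Lambda\ge2$ with $|\Gamma_{ab}|+\xi m^M\le\Lambda-1$ for all pairs and all $|s|,|t|\le2$. There exist polynomials $E,F\in\mathbb Q[z]$ with the following properties on $[0,1]$.

- **(E)** $E\ge0$, and its zeros are the centers $c_a$ with non-halting $a$. On these intervals, $E\le\xi s^M$ for $0\le s\le2$. On the halting intervals, $E\ge\Lambda$.
- **(F1)** $F(z)<0$ only if $z$ lies in some $I_a$ with $0<s<3/2$.
- **(F2)** On each $I_a$, it holds $|F|\le2\xi s^M$ for $0\le s\le2$, and $|F+\xi s^M|\le10^{-5}\xi s^{M+3}$ for $0\le s\le2/3$.
- **(F3)** All minimizers of $F$ lie in $I_{a_1}$ and satisfy $|u-1|<\delta_1$. Moreover, $F(0)>E(0)+\Lambda$.

To obtain $E$, apply Lemma 6 at the non-halting centers with $J=M+1$. The function to be approximated equals $\xi s^{M+1}/4$ on the non-halting intervals, equals $\Lambda+1$ on the halting intervals, and is positive elsewhere.

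To obtain $F$, apply Lemma 6 at all centers with $J=M+3$. The function to be approximated equals $-\xi s^M$ for $|s|\le2/3$ and has modulus at most $\xi s^M$ for $0\le s\le2$. It is positive outside the sets $\{0\le s<3/2\}$, exceeds $E(0)+\Lambda$ at $0$, and has its only minimizer at $s=1$ in $I_{a_1}$.

Next, consider on $[0,1]^2$ the functions

$$\Psi_0=F(z)-Ky,\qquad \Psi_1=E(z)-K(1-y),\qquad \Psi_{ab}=\Gamma_{ab}(s,t)-K\operatorname{dist}(z,I_a)-K\operatorname{dist}(y,I_b).$$

In $\Psi_{ab}$, the coordinates $s$, $t$, and $m$ refer to the nearest points of $I_a$ and $I_b$. Let $\Psi$ be the maximum of all these functions. Choose a rational $K\ge3\xi$ so large that

- $\Psi_0$, $\Psi_1$, and $\Psi_{ab}$ are the only maximal terms on $\{y=0\}$, $\{y=1\}$, and $I_a\times I_b$, respectively,
- $\Psi_{ab}+\xi m^M<0$ whenever $z$ lies in an interval other than $I_a$.

The function $(\Psi-(1-y)F-yE)/(y(1-y))$ extends continuously to the square and is rational near the points $(c_a,c_b)$. Let $P$ be an approximation from Lemma 6 at these points with $J=M$, and define

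$$\psi=(1-y)F+yE+y(1-y)P.$$

For a sufficiently accurate approximation, it holds $\psi(\cdot,0)=F$, $\psi(\cdot,1)=E$, and

$$|\psi-\Gamma_{ab}|\le\xi m^M\quad\text{on }I_a\times I_b, \tag{4}$$

$$\psi\ge\max\{F-(K+\xi)y,\ E-(K+\xi)(1-y)\}, \tag{5}$$

$$\psi\le\max\Big\{F-(K-\xi)y,\ E-(K-\xi)(1-y),\ \max_{a,b}(\Psi_{ab}+\xi m^M)\Big\}. \tag{6}$$

For (6), note that $|\psi-\Psi|\le\xi y(1-y)$ everywhere and that $m=2$ outside $I_a\times I_b$. For the same reason, $\psi(\cdot,y)\le F$ for all sufficiently small $y$.

*Remark 1* The requirements on $E$, $F$, $K$, and $\psi$ are first-order statements over the reals and hence decidable [1]. For fixed $M$ and $p$, exhaustive search therefore computes $\psi$ from the machine.

### 4.3 Lower-level solutions and their constraints

**Lemma 7** *It holds $f^*=\mu(\{1\})=0$, and $\varphi$ vanishes at all zeros of $E$. Furthermore, let $z\in I_a$ with $a$ non-halting and $0<s\le3/2$, and let $\tau\le\min\{h_a(s)/8,1/16\}$. Then every $y$ with $\psi(z,y)\ge\varphi(z)-\tau$ lies in $I_a$ and satisfies*

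$$(t-s)^2\le C\xi s^M+2\tau. \tag{7}$$

*Proof* It holds $\varphi\ge E\ge0$. At a non-halting center, every term in (6) is non-positive by Lemma 5, (E), and (F2). This proves the first two claims.

By (4), $\psi(z,y)\ge\psi(z,z)-\tau\ge h_a(s)-\xi s^M-\tau>h_a(s)/2$. By Lemma 5, (E), and (F2), all terms in (6) except that of the pair $(a,a)$ are at most $h_a(s)/2$. Hence $(t-s)^2\le2\xi m^M+\tau$, and (3) gives (7). The right-hand side of (7) is less than $1/4$. Thus $|t|<2$, which means that $y\in I_a$. □

**Lemma 8** *Let $n$ be odd, let $y\in I_b$ with $b\in\mathcal A$ and $|v-n|\le10^{-3}$, and let $z\in I_a$ with $u\ge2n/3$.*

1. *Let $a\in\mathcal A\setminus\{b\}$, and let $u$ have distance at least $\delta_n$ from the ends of all windows of $(a,b)$. Then $\psi(z,y)>0$ if $u$ lies in a window, and $\psi(z,y)\le F(z)$ otherwise.*
2. *Let $a=b$. Then $\psi(z,y)>0$ if $|u-v|\le5/2$, and $\psi(z,y)\le F(z)$ if $u\ge v+20$.*
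3. *Let $a=*$. If $b$ is marked, then $\psi(z,y)\le F(z)$. If $b$ is unmarked, then statement 1 holds with distance $1/8$ in place of $\delta_n$.*

*Proof* Since $m\le2/n$, the error in (4) and $|F(z)|$ sum to at most $3\xi(2/n)^M$. It therefore suffices to show that $\Gamma_{ab}$ has the appropriate sign and modulus at least $c\lambda n^{-M}$.

Each window end $e$ satisfies $|e|\le150n$. If $|u-e|\ge\delta$ with $\delta\le1$, then the corresponding factor of $P_W$ has modulus

$$\frac{t\,|u-e|}{u}\ge\frac{t\,|u-e|}{150n+|u-e|}\ge c\,\delta\,n^{-2}.$$

In statement 1 there are at most eight factors, so $|\Gamma_{ab}|\ge c\lambda n^{-32}$. In statement 3, either $\Gamma_{*b}=-1$ or $|\Gamma_{*b}|\ge c\lambda n^{-Q}$. The signs follow from the disjointness of the windows.

For statement 2, write $\Gamma_{aa}=(st)^2\big(100v^2/u^2-(u-v)^2\big)$. If $|u-v|\le5/2$, then $v/u>0.28$ and $\Gamma_{aa}\ge(st)^2\ge cn^{-4}$. If $u\ge v+20$, then $\Gamma_{aa}\le-\frac34(t(u-v)/u)^2\le-cn^{-4}$. □

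### 4.4 Behavior of the runs

In this section, $c_1>0$ is a sufficiently small constant that may depend on $\psi$. It is first shown in Lemma 9 that every run follows the sequence $a_1,a_3,a_5,\dots$. The steps are then counted in Proposition 1.

For odd $n$, a discretization $D$ is in *stage $n$* if it consists of

- a point $y_1$ with $F-2\tau\le\psi(\cdot,y_1)\le F$,
- finitely many points of $I_*$,
- one point of $I_{a_j}$ for each odd $j\le n$, with positions $v_j$ that satisfy $|v_1-1|\le2\delta_1$ and $|v_{j+2}-v_j-2|\le3\delta_j$.

Summing these errors gives $|v_j-j|<6\cdot10^{-4}$, so Lemma 8 applies to all of the last group.

The order of the candidates is enforced by the following consequence of (F2). Let $z$ and $z'$ lie in any of the intervals, with positions $\max\{n,3/2\}\le u\le4n$ and $u'\ge u+\delta_n$. Since $\delta_n\ge10^{-4}u^{-2}$, it holds for $\tau\le c_1n^{-M-3}$ that

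$$F(z')-F(z)\ge\xi u^{-M}\frac{\delta_n}{u+\delta_n}-2\cdot10^{-5}\xi u^{-M-3}\ge3\cdot10^{-5}\xi u^{-M-3}>3\tau. \tag{8}$$

**Lemma 9** *Let $D$ be in stage $n$ and $\tau\le c_1n^{-M-3}$. Then $\mu(D)\le-\frac12\xi(4n)^{-M}$. Every $z$ with $\psi_D(z)\le\mu(D)+\tau$ satisfies $\psi_D(z)<0$ and one of the following:*

1. *$z\in I_*$ with $2/3<u<n+9/4$,*
2. *$z\in I_{a_{n+2}}$ with $|u-v_n-2|\le2\delta_n$.*

*Proof* Let $z^*\in I_{a_{n+2}}$ have the position $u^*=v_n+2+\delta_n$. It is first shown that $\psi_D(z^*)\le F(z^*)$. The required inequality holds for $y_1$ by definition, and for points of $I_*$ because their local model is $-1$.

Consider the point with index $j\le n$. If $a_j=a_{n+2}$, then $n+2-j\ge5292$, and statement 2 of Lemma 8 applies. Otherwise, consider the windows of $(a_{n+2},a_j)$.

- For $j=n$, the first window ends at $v_n+2$ by (2). For $j<n$, it ends below $n+1.01$.
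- A window with multiplier $\alpha$ lies within distance $1.1$ of the odd integer $\alpha j$. If $\alpha j=n+2$, this window is absent by (2). Otherwise, its distance from $u^*$ exceeds $0.8$.

Statement 1 of Lemma 8 therefore applies. This proves $\mu(D)\le F(z^*)\le-\frac12\xi(4n)^{-M}$.

It follows that $\psi_D(z)<0$ and $F(z)\le\psi_D(z)+2\tau\le F(z^*)+3\tau<0$. By (F1), $z$ lies in some $I_a$ with $u>2/3$. By (8), $u<u^*+\delta_n$. If $a=*$, the first alternative holds.

Let $a\in\mathcal A$. By Lemma 8, the constraint of index $j$ is positive on all positions in $[\max\{j-1,2/3\},\,v_j+2-\delta_j]$, whatever the type $a$. These intervals cover $[2/3,\,v_n+2-\delta_n]$, so $|u-v_n-2|\le2\delta_n$.

If $a\notin R_1(a_n)$, the constraint of index $n$ is positive at $z$. This includes the case $a=a_n$. If $n+2=\alpha j$ for a multiplier $\alpha$ and $a\notin R_\alpha(a_j)$, then $a\ne a_j$ and $|u-\alpha v_j|<0.1$. In this case, the constraint of index $j$ is positive at $z$. Both possibilities contradict $\psi_D(z)<0$. By (2), $a=a_{n+2}$. □

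Define

$$S_n=n+\sum_{j\le n,\ j\text{ marked}}j^p .$$

**Proposition 1** *There are $c_1,c,C>0$ with the following property. Let $n$ be odd, let none of $a_1,\dots,a_n$ be halting, and let $\tau\le c_1n^{-M-3}$. Then every $\tau$-run has a step $k$ with*

$$cS_n\le k\le CS_n,\qquad \mu_{k-1}\le-cn^{-M},\qquad \mu_k\ge-Cn^{-M}.$$

*If $a_{n+2}$ is halting, then $\mu_k\ge-2\tau$, and $y_k=1$ for $\tau=0$.*

*Proof* *First two steps.* For small $\tau$, (F3) gives $F(z_1)>E(z_1)+\Lambda$. Since $\psi(z_1,y_1)\ge F(z_1)-\tau$, inequality (6) forces $(K-\xi)y_1\le\tau$. With (5), this gives $F-2\tau\le\psi(\cdot,y_1)\le F$. Hence $z_2$ minimizes $F$ to within $3\tau$. By (F3) and compactness, $z_2\in I_{a_1}$ with $|u-1|\le\delta_1$.

For a candidate in a non-halting $I_{a_j}$ with $|u-j|\le10^{-3}$ and $j\le3n$, Lemma 7 gives $y\in I_{a_j}$ and $|t-s|\le\delta_j/(4j^2)$. It follows that $|v-u|=|t-s|/(st)\le\delta_j$. In particular, $D_2$ is in stage $1$.

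*Progress.* In stage $j\le n$, Lemma 9 leaves two cases. A candidate in $I_*$ has $s\ge1/(4j)$, so by Lemma 7 it adds a point of $I_*$, and the stage is unchanged. A candidate in a non-halting $I_{a_{j+2}}$ leads to stage $j+2$ by the preceding estimate. Let $k$ be the step in stage $n$ whose candidate lies in $I_{a_{n+2}}$. Its existence follows from the next paragraph.

*Upper bound on $k$.* Fix a small $c_2>0$ that depends only on $M$ and $p$. By (7), a candidate in $I_*$ with coordinate $s$ adds a point with $|t-s|\le c_2s^{Q/2}$. By (4), the new constraint is positive at all $s'$ with $|s'-s|\le c_2s^{Q/2}$. No later candidate up to stage $n$ can lie there.

A candidate in $I_*$ in stage $j'$ has $u<3/4$, or it has $u\in[j-\frac14,j+\frac94]$ for some odd $j\le j'$. In the latter case, $j$ is marked by statement 3 of Lemma 8. The range belonging to $j$ has length at most $Cj^{-2}$ in the coordinate $s$. It therefore contains at most $Cj^{Q/2-2}=Cj^p$ candidates. The range $2/3<u<3/4$ contains a bounded number. Hence $k\le CS_n$.

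*Lower bound on $k$.* Let $j$ be marked with $3\le j\le n$. Let $D$ be the last discretization in stage $j$, and let $z\in I_{a_{j+2}}$ be its candidate. For every $z'\in I_*$ with position $u'\in[j+\frac34,j+\frac54]$, inequality (8) gives

$$F(z')<F(z)-3\tau\le\psi_D(z)-\tau\le\psi_D(z').$$

By statement 3 of Lemma 8 and the bound on $\psi(\cdot,y_1)$, only points of $D\cap I_*$ can have a constraint that exceeds $F$ at $z'$. For such a point, (4) and (F2) give $(t-s')^2\le s'^Q+3\xi m^M$, and (3) gives $|t-s'|\le2s'^{Q/2}$. Covering all $z'$ thus takes at least $cj^p$ points.

Since $Q\ge6$ and $s'\le4/15$, the positions of these points differ from $u'$ by less than $3/4$ and lie in $(j,j+2)$. Different $j$ therefore give different points. Together with one step per stage, this yields $k\ge cS_n$.

*Bounds on $\mu$.* Lemma 9 gives $\mu_{k-1}\le-cn^{-M}$. Moreover, $\mu_k\ge\mu_{k-1}\ge F(z_k)-3\tau\ge-Cn^{-M}$.

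If $a_{n+2}$ is halting, then $E(z_k)\ge\Lambda$, while all terms in (6) other than the second are at most $\Lambda-1$ at $z_k$. Hence $(K-\xi)(1-y_k)\le\tau$, and (5) gives $\psi(\cdot,y_k)\ge E-2\tau\ge-2\tau$. □

Finally, $\psi$ is divided by a rational constant that is at least $1$ and at least $\max|\psi|$. This makes it admissible and changes only the constants $c_1$, $c$, and $C$ in Proposition 1.

## 5 Attainable exponents and undecidability

### 5.1 Attainable exponents

**Theorem 1** *A real number $\kappa$ is the population exponent of an admissible polynomial if and only if $\kappa\in[0,1/2]$ and $\kappa$ is a $\Pi_2$-number. For such $\kappa<1/2$, the polynomial can be chosen with $\mu(\{1\})=f^*$.*

*Proof* Let $\psi$ have exponent $\kappa$. By Lemma 2, $\kappa\in[0,1/2]$. Consider the exact run that always selects the smallest minimizer and the smallest maximizer. Its points, its values $\mu_k$, and $f^*$ are algebraic numbers that can be computed and compared [1]. Its function $N$ is monotone and lies between $N^-$ and $N^+$. Therefore $\kappa=\limsup_i\lfloor\log_2N(2^{-i})\rfloor/i$, which is a $\Pi_2$-number.

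Conversely, $\psi=0$ has exponent $0$. For $\psi=-(z-y)^2$, the inequality $\mu(D)\ge-\varepsilon$ requires $|D|\ge\varepsilon^{-1/2}/2$, so the exponent is $1/2$ by Lemma 2.

Let $\kappa\in(0,1/2)$ be a $\Pi_2$-number. Choose an odd $M\ge33$ with $\kappa M\ge1$ and $2\kappa M+5\le M$. Set $p=\lfloor\kappa M\rfloor$ and $\gamma=\kappa M-p$. Construct $\psi$ from the machine that Lemma 4 provides for $\gamma$. By Lemma 7, $\mu(\{1\})=f^*=0$.

Write $B_i=\beta_1+\dots+\beta_i$. By (1), it holds $S_n\le C63^{pi+B_i}$ on level $i$, and $S_n\ge63^{pi+B_i}$ at the last index of that level. Hence

$$\limsup_{n\to\infty}\frac{\log S_n}{\log n}=p+\gamma=\kappa M .$$

For small $\varepsilon$, let $n'$ be the greatest odd integer with $cn'^{-M}>\varepsilon$, and let $n$ be the least odd integer with $Cn^{-M}\le\varepsilon$. Both are of order $\varepsilon^{-1/M}$. Since $2M>M+3$, Proposition 1 applies to both with $\tau=\varepsilon^2$. It gives

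$$cS_{n'}\le N^-(\varepsilon)\le N^+(\varepsilon)\le CS_n .$$

As $\varepsilon\to0$, the index $n'$ takes every sufficiently large odd value. Both upper limits in Definition 3 thus equal $\kappa$. □

*Remark 2* Theorem 1 counts the points needed for an accurate lower bound. By Lemma 1, no algorithm considered terminates with fewer. The search for a feasible point may add further points.

### 5.2 Undecidability

**Theorem 2** *Let $\theta<1/2$. There is an algorithm that maps each Turing machine $T$ to an admissible polynomial with $f^*=\mu(\{1\})=0$ and the following property. For some $c,C>0$ depending on $T$, all $0<\varepsilon\le c$, and all $\tau\le\varepsilon/4$:*

1. *If $T$ halts on the blank tape, every $\tau$-run has $N(\varepsilon)\le C$. Every exact run contains the point $y=1$ and at most $C$ distinct discretization points in total.*
2. *If $T$ does not halt, every $\tau$-run has $N(\varepsilon)\ge c\,\varepsilon^{-\theta}$.*

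*In particular, no algorithm can distinguish the two cases from the coefficients of the polynomial.*

*Proof* Choose $p\ge14$ with $(p+1)/(2p+8)\ge\theta$, and let $M=2p+5$. Equip $T$ with an output bit that always equals $1$, so that all indices are marked. Compute $\psi$ according to Remark 1.

If $T$ halts, let $a_{n+2}$ be the first halting type. For small $\varepsilon$, Proposition 1 gives a step $k\le CS_n$ with $\mu_k\ge-2\tau\ge-\varepsilon$. In an exact run, $y_k=1$. By Lemma 7, all later candidates are then zeros $c_a$ of $E$. Each polynomial $\psi(c_a,\cdot)$ is nonconstant, since it vanishes at $0$ and is negative on $I_a\setminus\{c_a\}$ by (4). It thus has finitely many maximizers, which bounds the number of distinct points.

If $T$ does not halt, let $n$ be the greatest odd integer with $\varepsilon\le c_1n^{-M-3}$. For small $\varepsilon$, the step $k$ of Proposition 1 satisfies $\mu_{k-1}<-\varepsilon$. With constants that may change from term to term,

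$$N(\varepsilon)\ge k\ge cS_n\ge cn^{p+1}\ge c\,\varepsilon^{-(p+1)/(M+3)}\ge c\,\varepsilon^{-\theta}.$$

The last claim follows from the undecidability of the halting problem. □

In the first case of Theorem 2, with exact subproblem solutions, none of the algorithms ever holds more than $C$ points in a discretization, whatever the optimality tolerance. In the second case, by Lemma 1, none terminates with fewer than $c\,\varepsilon^{-\theta}$ points.

Proposition 1 of [6] shows that (RES) may be inconclusive when its target equals $f^*$. For the oracle algorithm, it cannot be decided whether such a target prevents termination.

**Corollary 1** *For admissible polynomials and exact subproblem solutions, it is undecidable whether the oracle algorithm terminates from the bounds $-4$ and $4$ with optimality tolerance $1$.*

*Proof* For the polynomials of Theorem 2, the first target is $0=f^*$. If $T$ does not halt, then $\mu_k<0$ for all $k$. Every solution of (ORA) then has $\zeta>0$ and $x_2<0$, so neither bound is ever updated.

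If $T$ halts, the point $y=1$ is eventually added. The next solution of (ORA) is a point $(c_a,0)$, which is SIP-feasible by Lemma 7. The targets $-2$ and $-1$ are then confirmed as lower bounds, and the algorithm terminates. □

## 6 Generalizations

Nonempty initial discretizations are suggested in [6] as a way to improve performance. A finite nonempty set $D^0\subset[0,1]\cap\mathbb Q$ that is fixed in advance does not remove the behavior described in Proposition 1.

Let $q_0$ be a rational multiple of $\prod_{y'\in D^0}(y-y')^2$ whose maximum on $[0,1]$ lies in $[1/2,1]$, and let $q=4q_0(1-q_0)$. Then $q$ maps $[0,1]$ onto $[0,1]$ and vanishes on $D^0$. For the polynomial $\psi(z,q(y))$, the map $q$ takes every run started from $D^0$ to a run for $\psi$ with $y_1=0$, with the same lower bounds. The bounds on $N(\varepsilon)$ for the polynomials of Sect. 4 therefore persist up to an additive constant. Any point of $q^{-1}(1)$ gives the exact lower bound.

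## 7 Conclusions

The dense population of adaptive discretizations is analyzed for min-max problems that are given by one rational polynomial on the unit square. The exponents for the number of points needed for an accurate lower bound are exactly the $\Pi_2$-numbers in $[0,1/2]$. A bounded population cannot be distinguished algorithmically from one that grows at least like $\varepsilon^{-\theta}$, for any fixed $\theta<1/2$. Both statements allow inexact subproblem solutions, of order $\varepsilon^2$ and $\varepsilon$ respectively, and hold for every update of the restriction. No test on the problem data can therefore recognize all problems that are prone to dense population, even among those for which one point gives the exact lower bound.

The construction uses nonconvexity and polynomials of unbounded degree. Determining the attainable exponents for convex problems or for a fixed low degree is a possible task for future work. Another is the analysis of rules that do not select global lower-level maximizers, such as those of [17], to which the present results do not apply.
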